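\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DKL}{\mathrm{DKL}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem*{theorem}{Theorem}

\title{A Short Proof of the Generalization Formula\\ for Linear Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A linear diffusion model trained on $N$ Gaussian samples in $d$ dimensions generates a distribution that differs from the true one. Merger and Goldt used the replica method to express the average Kullback--Leibler divergence between the two through the covariance spectrum of the data. The usual proofs of such formulas derive an approximate equation for a resolvent, bound its fluctuations, show that the equation is stable, and integrate over the regularization. We give a proof that needs none of these steps. Its core is about a page long and compares both sides of the formula with the logarithm of an expected determinant, one by Jensen's inequality and the other by Rolle's theorem. The error per dimension is at most $(2+\ln d)/(2d)$ for every covariance, sample size and regularization, and at most $1/(2(N-d))$ when $N>d$. We deduce the effect of a hierarchical spectrum, the $d/(4N)$ law, and the training and test losses.
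\end{abstract}

\section{Introduction}

Diffusion models \cite{sohl,ho} generate data by undoing the addition of noise, and they must learn to do so from a finite training set. The cost of having only $N$ samples can be worked out when the denoiser is linear and the data are Gaussian \cite{biroli}. Merger and Goldt \cite{mg} did this for a general covariance $\Sigma$, with the power-law spectra of images in mind. Their main result is a formula for the Kullback--Leibler divergence (DKL) between the generated and the true distribution, averaged over training sets. It has two regimes: the shape of the spectrum matters when $N$ is below the dimension $d$, whereas for $N\gg d$ and weak regularization the divergence per dimension is close to $d/(4N)$. The formula is derived by the non-rigorous replica method. Later work has applied random matrix theory to the agreement between independently trained linear models \cite{wang,maillard}.

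The difficulty lies in one quantity, $\E\ln\det(\Sigma_0+c\,\Id)$, where $\Sigma_0$ is the sample covariance and $c>0$ the regularization. Its limiting value is known. It is governed by the Marchenko--Pastur equation \cite{mp,silverstein}, and it is also the capacity of a multi-antenna channel. In that setting it was computed with replicas \cite{moustakas} and established with resolvents \cite{tulino,hln,hklnp,couillet}. Yaskov \cite{yaskov} gave a short resolvent proof of the isotropic Marchenko--Pastur law, and quantitative resolvent estimates for general $\Sigma$ are developed in \cite{cheng,stark}. The most direct rigorous treatment of the log-determinant known to us is that of Hachem et al.\ \cite{hklnp}, with which we compare in Section~\ref{sec:comparison}.

We work with the determinant itself and join two existing ideas. The first is to expand it in principal minors and use convexity. Zhang, Cui and Li \cite{zhang} bounded channel capacities from both sides in this way; see \cite{grant,chen} for other uses of the expected determinant. The second is Gurvits's inequality between a Taylor coefficient of a function with log-concave derivatives and a minimization problem \cite[Corollary~3.6]{gurvits}. We apply it to the generating function that arises when the sample size is Poisson distributed, a device used for determinants by Derezi\'nski, Liang and Mahoney \cite{derezinski}. Our observation is that the resulting minimum is exactly the replica formula, and that a single telescoping sum bounds the loss in both comparisons. To our knowledge this proof has not appeared before. We prove both ingredients from scratch. The results are as follows.
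\begin{itemize}
\item The replica formula for the DKL holds for all $N$, $d$, $\Sigma$ and $c$, with an explicit error that depends only on $N$ and $d$.
\item The formula is a maximum over one scalar. The effect of hierarchy and the $d/(4N)$ law follow from this in a few lines each.
\item The training and test losses follow by differentiation. This corrects one term of the test loss in \cite{mg}.
\end{itemize}
After recalling the model, we state the results in Section~\ref{sec:results}. The proof of the main formula is in Appendices~\ref{app:logdet} and~\ref{app:formula}.

\section{Linear diffusion models}

The training data $x^1,\dots,x^N$ are independent draws from $\rho=\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$. The covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ with average $\bar\lambda$, and $\E$ denotes the average over training sets. Let $\mu_0$ be the sample mean and $\delta=\mu_0-\mu$. The sample covariance can be centered at $\mu$ or at $\mu_0$:
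\begin{equation}
\Sigma_0=\frac1N\sum_{\beta=1}^N(x^\beta-\mu)(x^\beta-\mu)^\T,
\qquad
\tilde\Sigma_0=\Sigma_0-\delta\delta^\T .
\end{equation}
Training produces $\tilde\Sigma_0$, while the replica calculation of \cite{mg} is carried out for $\Sigma_0$. We treat both. We use the classical facts that $\tilde\Sigma_0$ is independent of $\delta\sim\mathcal N(0,\Sigma/N)$, and that $N\tilde\Sigma_0$ is distributed as a sum of $N-1$ independent matrices $xx^\T$ with $x\sim\mathcal N(0,\Sigma)$ \cite[Theorem~3.1.2]{muirhead}.

At noise level $\bar\alpha_t\in(0,1)$, a sample $x$ becomes $x_t=\sqrt{\bar\alpha_t}\,x+\sqrt{1-\bar\alpha_t}\,\epsilon$ with $\epsilon\sim\mathcal N(0,\Id)$. The denoiser $W_t(x_t-\sqrt{\bar\alpha_t}\,b_t)$ is fitted to $\epsilon$ by least squares, with the penalty $\gamma_t\Tr W_tW_t^\T$. Following \cite{mg}, we take the generated distribution to be
\begin{equation}
\rho_N=\mathcal N(\mu_0,\Sigma_0+c\,\Id)
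\qquad\text{or}\qquad
\tilde\rho_N=\mathcal N(\mu_0,\tilde\Sigma_0+c\,\Id),
\end{equation}
where $c>0$ corresponds to the penalty $\gamma_t=c\,\bar\alpha_t$. Its divergence from the data distribution is
\begin{equation}
\DKL(\rho_N|\rho)=\frac12\left[\ln\frac{\det\Sigma}{\det(\Sigma_0+c\,\Id)}
+\delta^\T\Sigma^{-1}\delta+\Tr\Sigma^{-1}(\Sigma_0+c\,\Id)-d\right],
\label{eq:dkl}
\end{equation}
and likewise for $\tilde\rho_N$. We abbreviate
\[
\mathcal D_N=\frac1d\,\E\,\DKL(\rho_N|\rho),\qquad
\tilde{\mathcal D}_N=\frac1d\,\E\,\DKL(\tilde\rho_N|\rho),\qquad
r=\frac cd\Tr\Sigma^{-1},\qquad y=\frac dN .
\]

\section{Covariance spectra and generalization}\label{sec:results}

\paragraph{The replica formula holds at finite size.}
The prediction of \cite{mg} involves the solution $q$ of
\begin{equation}
q=\frac1d\sum_{\nu=1}^d\frac{\lambda_\nu}{1+\lambda_\nu\frac{N}{dq+Nc}} .
\label{eq:q}
\end{equation}
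The predicted contribution of the log-determinant to $\mathcal D_N$ is
\begin{equation}
\mathcal F_{N,c}=\frac12\,\frac{q}{\frac dNq+c}
-\frac1{2d}\sum_{\nu=1}^d\ln\left(\frac c{\lambda_\nu}+\frac1{\frac d{Nc}q+1}\right)
-\frac N{2d}\ln\left(\frac d{Nc}q+1\right).
\label{eq:F}
\end{equation}
Our errors are measured by
\begin{equation}
\Delta_N=\begin{cases}2+\ln N,&N\le d,\\[2pt] \ln\dfrac N{N-d},&N>d.\end{cases}
\end{equation}
Note that $\Delta_N\le2+\ln d$ always, and that $\Delta_N\le d/(N-d)$ when $N>d$.

\begin{theorem}
For all $N,d\ge1$, all positive definite $\Sigma$ and all $c>0$, equation \eqref{eq:q} has a unique positive solution, and
\begin{equation}
\left|\mathcal D_N-\mathcal F_{N,c}-\frac r2-\frac1{2N}\right|\le\frac{\Delta_N}{2d}.
\label{eq:main}
\end{equation}
For $N\ge2$ and $c'=cN/(N-1)$, the model centered at the sample mean satisfies
\begin{gather}
-\frac1{2N}\le\tilde{\mathcal D}_N-\mathcal D_N\le\frac1{2d}\ln\left(1+\frac{y\bar\lambda}{c}\right),
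\label{eq:centered1}\\
\left|\tilde{\mathcal D}_N-\mathcal F_{N-1,c'}-\frac r2-\frac12\ln\frac N{N-1}\right|\le\frac{\Delta_{N-1}}{2d}.
\label{eq:centered2}
\end{gather}
\end{theorem}

The replica calculation concerns the limit $d\to\infty$ with $N$ proportional to $d$. The error in \eqref{eq:main} vanishes in that limit however $\Sigma$ and $c$ vary with $d$. In particular, the theorem covers power laws normalized to $\bar\lambda=1$, whose largest eigenvalue diverges. The formula printed in \cite{mg} has one more term, which is negligible in the same limit (Section~\ref{sec:comparison}). The average also describes a typical training set, since
\begin{equation}
\E\left|\frac1d\DKL(\rho_N|\rho)-\mathcal D_N\right|\le\frac{\Delta_N+1}{d}+\sqrt{\frac2{Nd}}
\label{eq:typical}
\end{equation}
by Appendix~\ref{app:checks}.

\paragraph{The expected determinant controls both sides.}
The theorem comes from the following estimate, valid for every positive definite matrix $C$:
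\begin{equation}
\left|\,\E\ln\det(\Sigma_0+C)-\min_{s>0}\Big[\ln\det(s\Sigma+C)+N(s-1-\ln s)\Big]\right|\le\Delta_N .
\label{eq:logdet}
\end{equation}
In Appendix~\ref{app:logdet} we show that both terms lie in the interval of length $\Delta_N$ whose upper end is $\ln\E\det(\Sigma_0+C)$. For $C=c\,\Id$, the minimizer is $s=c/(c+yq)$, and \eqref{eq:q} says that the derivative vanishes there.

\paragraph{Hierarchy lowers $q$ and the log-determinant term.}
Call one spectrum \emph{more hierarchical} than another if it majorizes it: the traces are equal, and each partial sum $\lambda_1+\dots+\lambda_j$ is at least as large. Normalized power laws $\lambda_\nu\propto\nu^{-k}$ become more hierarchical as $k$ grows. In Appendix~\ref{app:hierarchy} we show that neither $q$ nor $\mathcal F_{N,c}$ increases when the spectrum becomes more hierarchical. We also recover the bounds in the appendix of \cite{mg}: we have $q\le q_j$ for all $j$, where
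\begin{equation}
q_0=\bar\lambda,\qquad
q_{j+1}=(yq_j+c)\,\frac1d\Tr\frac{\Sigma}{\Sigma+(yq_j+c)\,\Id}.
\label{eq:qbound}
\end{equation}
Hierarchy is therefore beneficial as long as the remaining term $r/2$ is negligible. This condition cannot be dropped. We always have
\begin{equation}
\mathcal D_N\ge\frac r4-\frac{\ln2}2
\label{eq:rbound}
\end{equation}
(Appendix~\ref{app:checks}), and $r\to\infty$ as $k\to\infty$ at fixed $c$ and $d\ge2$.

\paragraph{Above $N=d$ the spectrum drops out.}
For $N>d$, we show in Appendix~\ref{app:largeN} that
\begin{equation}
\big|\mathcal D_N-\varphi(y)\big|\le\frac{r+1/N}{1-y},
\qquad
\varphi(y)=\frac12+\frac{1-y}{2y}\ln(1-y)=\frac y4+\frac{y^2}{12}+\cdots .
\label{eq:largeN}
\end{equation}
For $N>d+1$ the same bound holds for $\tilde{\mathcal D}_N$, with $y$ and $1/N$ replaced by $d/(N-1)$ and $1/(N-1)$. Since $r\le c/\lambda_d$, this proves the $d/(4N)$ law when $c$ is small compared with the smallest eigenvalue.

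\paragraph{The losses follow by differentiation.}
Fix a step $t$, and set $\sigma_t^2=(1-\bar\alpha_t)/\bar\alpha_t$, $c_t=\sigma_t^2+\gamma_t/\bar\alpha_t$ and $G_t=(\tilde\Sigma_0+c_t\Id)^{-1}$. Per dimension, the minimal penalized training loss and the test loss are
\begin{equation}
R_t=1-\frac{\sigma_t^2}d\Tr G_t,\qquad
L_{\mathrm{test},t}=1-\frac{2\sigma_t^2}d\Tr G_t+\frac{\sigma_t^2}d\Tr G_t^2\big(\Sigma+\delta\delta^\T+\sigma_t^2\Id\big).
\label{eq:losses}
\end{equation}
Averaging over $\delta$ replaces $\delta\delta^\T$ by $\Sigma/N$, so three traces remain to be found. Let $G$ be either $(\Sigma_0+c\,\Id)^{-1}$ or $(\tilde\Sigma_0+c\,\Id)^{-1}$, and put $\kappa=c+yq$ and $M_j=\frac1d\Tr\Sigma^j(\Sigma+\kappa\,\Id)^{-2}$. As $d\to\infty$ with $c$ fixed and with $y$ and $\bar\lambda$ bounded,
\begin{equation}
\begin{aligned}
\frac cd\,\E\Tr G&=\frac\kappa d\Tr(\Sigma+\kappa\,\Id)^{-1}+o(1),\\
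\frac{c^2}d\,\E\Tr G^2&=\kappa^2\left(M_0+\frac{yM_1^2}{1-yM_2}\right)+o(1),\\
\frac{c^2}d\,\E\Tr\Sigma G^2&=\kappa^2\left(M_1+\frac{yM_1M_2}{1-yM_2}\right)+o(1).
\end{aligned}
\label{eq:traces}
\end{equation}
Appendix~\ref{app:losses} derives these from \eqref{eq:logdet}, with no bound on $\lambda_1$. Taking $c=c_t$ gives both average losses. It also gives the mean squared distance to the optimal denoiser for $\rho$, which equals the excess of $L_{\mathrm{test},t}$ over the test loss of that denoiser.

\section{Comparison with replica and resolvent calculations}\label{sec:comparison}

\paragraph{Two terms differ from the replica calculation.}
The formula for the DKL in \cite{mg} exceeds $\mathcal F_{N,c}+r/2+1/(2N)$ by
\[
\frac{2\sqrt c\,\Tr\Sigma^{-1/2}+c\Tr\Sigma^{-1}}{2Nd}\le\frac{1+2r}{2N}\le\frac{2+4\mathcal D_N}{N},
\]
where we used $2\sqrt x\le1+x$ and \eqref{eq:rbound}. The extra term appears because the fluctuation of the sample mean is computed there with $\Sigma^{1/2}+\sqrt c\,\Id$ in place of $\Sigma^{1/2}$. The theorem thus proves the formula as printed too, with this additional error.

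The second difference is of leading order, but it does not affect the DKL. The first two lines of \eqref{eq:traces} agree with the final expressions for $\psi_2$ and $\psi_{1,1}$ in \cite{mg}. The expression for $\psi_{1,2}$ has $M_{3/2}^2$ where our third line has $M_1M_2$. The source term used there generates $\Tr(\Sigma^{1/2}G\Sigma^{1/2}G)$, whereas the test loss contains $\Tr\Sigma G^2$. By the Cauchy--Schwarz inequality, $M_{3/2}^2=M_1M_2$ only for a flat spectrum.

\paragraph{The steps of the resolvent proof are not needed.}
The argument of \cite{hklnp} has four parts. Gaussian integration by parts gives an approximate equation for the mean resolvent. The Poincar\'e--Nash inequality bounds its error terms. A stability estimate compares the approximate solution with the exact one. Finally, the result is integrated over the signal-to-noise ratio, which here is $1/c$. Leave-one-out proofs replace the first two parts by rank-one updates and concentration of quadratic forms, and still need the other two to reach the log-determinant.

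Our proof has no approximate equation, so there is no fluctuation or stability to control, and it works at a single value of $c$. Its only probabilistic input is that a Gaussian Gram determinant is a product of independent $\chi^2$ variables. The eigenvalues of $\Sigma$ and the regularization enter only as positive weights in a sum. This is why the error does not depend on them, whereas \cite{hklnp} assumes a bounded $\lambda_1$ and a fixed $c$.

\section{Discussion}

The generalization formula of Merger and Goldt holds because the logarithm and the average can be exchanged at a cost of at most $\Delta_N$. The averaged determinant is then a Taylor coefficient of a function with only real zeros, and a one-dimensional minimization evaluates it to the same accuracy. For a bound that is uniform in $c$, the logarithmic order of the error cannot be improved at $N=d$ (Appendix~\ref{app:checks}).

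Resolvent methods still give more in other directions. They handle non-Gaussian data and limit laws for the fluctuations, and they give smaller errors when $c$ is fixed and the spectrum is bounded. Our proof uses the Gaussian hypothesis, as does the statement in \cite{mg}. We have not addressed that paper's analysis of training dynamics or its experiments with non-linear networks, which are separate from the replica formula.

\appendix
\numberwithin{equation}{section}

\section{The log-determinant at finite $N$}\label{app:logdet}

This appendix proves \eqref{eq:logdet}.

\subsection{Expanding in principal minors}

Let $a_1,\dots,a_d>0$ be the eigenvalues of $C^{-1/2}\Sigma C^{-1/2}/N$. In the corresponding eigenbasis, $C^{-1/2}\Sigma_0C^{-1/2}$ is the Gram matrix of the vectors $\sqrt{a_i}\,z_i$, where $z_1,\dots,z_d$ are independent standard Gaussian vectors in $\mathbb R^N$. Hence
\begin{equation}
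X:=\frac{\det(\Sigma_0+C)}{\det C}=\sum_S a_SD_S,\qquad
a_S=\prod_{i\in S}a_i,\qquad D_S=\det(z_i^\T z_j)_{i,j\in S}.
\label{eq:minors}
\end{equation}
The sum runs over $S\subseteq\{1,\dots,d\}$ with $|S|\le N$, and the empty set contributes $1$. By Gram--Schmidt, $D_S$ is the product of the squared distances of each $z_i$, $i\in S$, from the span of the preceding ones. These are independent $\chi^2_m$ variables with $N-|S|<m\le N$. Thus $\E D_S=N!/(N-|S|)!$, and Leibniz's rule gives
\begin{equation}
\E X=P^{(N)}(0),\qquad P(u)=e^u\prod_{i=1}^d(1+a_iu).
\end{equation}
Put
\[
F=\min_{u>0}\ \ln\Big[\Big(\frac N{eu}\Big)^NP(u)\Big].
\]
After the substitution $u=Ns$, the claim \eqref{eq:logdet} reads $|\E\ln X-F|\le\Delta_N$. We show that
\begin{equation}
\E\ln X\ \text{ and }\ F\ \text{ both lie in }\ \big[\ln\E X-\Delta_N,\ \ln\E X\big].
\label{eq:interval}
\end{equation}
Let $\ell_1=-2$ and $\ell_m=\ln(m-1)$ for $m\ge2$. The positive numbers $\ln m-\ell_m$, summed over $\max(N-d,0)<m\le N$, telescope to $\Delta_N$. Therefore every $S$ satisfies
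\begin{equation}
\ln\E D_S-\Delta_N\le\sum_{N-|S|<m\le N}\ell_m .
\label{eq:telescope}
\end{equation}

\subsection{Bounding $\E\ln X$ by Jensen's inequality}

The upper bound $\E\ln X\le\ln\E X$ is Jensen's inequality.

For the lower bound, recall that $\E\ln\chi^2_m=\ln2+\psi(m/2)$, where $\psi=(\ln\Gamma)'$. This equals $-1.27\ldots$ for $m=1$. Since $\psi$ is concave, $\psi(x)\ge\int_{x-1/2}^{x+1/2}\psi=\ln(x-\frac12)$ for $x>\frac12$. So $\E\ln\chi_m^2\ge\ell_m$ for all $m$, and \eqref{eq:telescope} gives $\E\ln D_S\ge\ln\E D_S-\Delta_N$. The weights $w_S=a_S\,\E D_S/\E X$ sum to one, so concavity of the logarithm yields
\[
\E\ln\frac X{\E X}=\E\ln\sum_Sw_S\frac{D_S}{\E D_S}\ge\sum_Sw_S\,\E\ln\frac{D_S}{\E D_S}\ge-\Delta_N .
\]

\subsection{Bounding $F$ by Rolle's theorem}

The upper bound is a one-variable case of Gurvits's inequality. Write $P^{(j)}=e^uQ_j$. Since $Q_{j+1}=Q_j+Q_j'$, each $Q_j$ is a polynomial of degree $d$ with positive coefficients. All its roots are real, and hence negative. Indeed, this holds for $Q_0$. If it holds for $Q_j$, then Rolle's theorem applied to $e^uQ_j$ gives $d-1$ real roots of $Q_{j+1}$, counted with multiplicity, and the last root must be real too.

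It follows that $\ln P^{(j)}$ is concave near $0$. For $p_j=P^{(j)}(0)$ this says $p_jp_{j+2}\le p_{j+1}^2$, so the ratios $p_{j+1}/p_j$ are non-increasing. With $\theta=p_{N+1}/p_N$ we obtain $p_j\le p_N\theta^{j-N}$ for all $j\ge0$, and so
\[
P(u)=\sum_{j\ge0}p_j\frac{u^j}{j!}\le p_N\,\theta^{-N}e^{\theta u}\qquad(u>0).
\]
Choosing $u=N/\theta$ gives $F\le\ln p_N=\ln\E X$.

For the lower bound, note that $\ell_m\le\int_{m-1}^m\ln x\,dx$. Fix $S$, put $j=N-|S|$, and read $0\ln0$ as $0$. For every $u>0$, \eqref{eq:telescope} gives
\[
\ln\E D_S-\Delta_N\le\int_j^N\ln x\,dx=N\ln\frac Ne+j-j\ln j\le N\ln\frac Ne+u-j\ln u .
\]
That is, $\E D_S\le e^{\Delta_N}\big(\frac N{eu}\big)^Ne^uu^{|S|}$. Multiplying by $a_S$ and summing gives $\E X\le e^{\Delta_N}\big(\frac N{eu}\big)^NP(u)$, so $F\ge\ln\E X-\Delta_N$. This proves \eqref{eq:interval}, and with it \eqref{eq:logdet}.\qed

\section{Kullback--Leibler divergence}

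\subsection{Recovering the replica formula}\label{app:formula}

We have $\E\Sigma_0=\Sigma$ and $\E\,\delta^\T\Sigma^{-1}\delta=d/N$. Averaging \eqref{eq:dkl} and using \eqref{eq:logdet} with $C=c\,\Id$ therefore gives \eqref{eq:main} with $\max_{s>0}\Phi(s)$ in place of $\mathcal F_{N,c}$, where
\begin{equation}
\Phi(s)=\frac N{2d}(1-s+\ln s)-\frac1{2d}\sum_\nu\ln\Big(s+\frac c{\lambda_\nu}\Big).
\label{eq:Phi}
\end{equation}
The function
\begin{equation}
2d\,s\,\Phi'(s)=N(1-s)-\sum_\nu\frac{s\lambda_\nu}{c+s\lambda_\nu}
\label{eq:stationary}
\end{equation}
is strictly decreasing, positive near $0$ and negative at $1$. Its unique zero lies in $(0,1)$ and maximizes $\Phi$. The substitution $s=c/(c+yq)$ is a bijection between $q>0$ and $s\in(0,1)$, under which $N(1-s)=s\,d\,q/c$. So \eqref{eq:stationary} vanishes exactly when $q=\frac1d\sum_\nu c\lambda_\nu/(c+s\lambda_\nu)$, which is \eqref{eq:q}. The same substitution turns \eqref{eq:Phi} into \eqref{eq:F}. Hence
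\begin{equation}
\mathcal F_{N,c}=\max_{s>0}\Phi(s),
\label{eq:variational}
\end{equation}
and \eqref{eq:main} is proved.\qed

\subsection{Centering at the sample mean}

Since $\Sigma_0=\tilde\Sigma_0+\delta\delta^\T$,
\[
2\,\DKL(\tilde\rho_N|\rho)-2\,\DKL(\rho_N|\rho)=\ln\big(1+\delta^\T(\tilde\Sigma_0+c\,\Id)^{-1}\delta\big)-\delta^\T\Sigma^{-1}\delta .
\]
The logarithm lies between $0$ and $\ln(1+|\delta|^2/c)$, and $\E|\delta|^2=y\bar\lambda$. Jensen's inequality gives \eqref{eq:centered1}.

Next, $\tilde\Sigma_0+c\,\Id$ has the law of $\frac{N-1}N(\Sigma_0'+c'\,\Id)$, where $\Sigma_0'$ is the matrix $\Sigma_0$ for $N-1$ samples. The last three terms of \eqref{eq:dkl} now have total mean $d/N+d(N-1)/N+dr-d=dr$. So \eqref{eq:logdet} and \eqref{eq:variational}, applied with $N-1$ and $c'$, give \eqref{eq:centered2}. This completes the proof of the theorem.\qed

\subsection{Fluctuations and the size of the error terms}\label{app:checks}

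To prove \eqref{eq:typical}, use \eqref{eq:interval} and $(\ln x)_+\le x$:
\[
\E|\ln X-\E\ln X|=2\,\E(\ln X-\E\ln X)_+\le2\Delta_N+2\,\E\Big(\ln\frac X{\E X}\Big)_+\le2\Delta_N+2 .
\]
The other two random terms in \eqref{eq:dkl} are distributed as $\chi^2_d/N$ and $\chi^2_{Nd}/N$, up to a constant. Each has standard deviation at most $\sqrt{2d/N}$. Adding the three bounds and dividing by $2d$ gives \eqref{eq:typical}.

To prove \eqref{eq:rbound}, let $v_1,\dots,v_d>0$ be the eigenvalues of $\Sigma^{-1}(\Sigma_0+c\,\Id)$. Their sum is at least $dr$, and
\[
2\,\DKL(\rho_N|\rho)\ge\sum_i(v_i-1-\ln v_i)\ge\sum_i\Big(\frac{v_i}2-\ln2\Big).
\]

Finally, take $N=d$, $\Sigma=\Id$ and $C=c\,\Id$ in \eqref{eq:logdet}, and let $c\to0$. The minimum tends to $-N$, and the expectation tends to $\sum_{m\le N}\E\ln\chi_m^2-N\ln N$. By Stirling's formula and $\E\ln\chi^2_m=\ln m-1/m+O(m^{-2})$, the latter is $-N-\frac12\ln N+O(1)$. So no bound that is uniform in $c$ can be $o(\ln N)$ at $N=d$.

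\section{Bounds and approximations}

\subsection{Hierarchical spectra and bounds on $q$}\label{app:hierarchy}

Karamata's inequality states that if $\lambda'$ majorizes $\lambda$ and $f$ is concave, then $\sum_\nu f(\lambda'_\nu)\le\sum_\nu f(\lambda_\nu)$. A similar ordering of spectra is used for channel capacities in \cite{chuah}. For fixed $s$, the function $\lambda\mapsto\lambda/(c+s\lambda)$ is concave, and so is its logarithm $-\ln(s+c/\lambda)$. Passing from $\lambda$ to $\lambda'$ can therefore only lower $\Phi$ at each point, and hence its maximum $\mathcal F_{N,c}$. It can only raise \eqref{eq:stationary} at each point. So the zero $s$ does not decrease, and $q$ does not increase.

For two power laws of equal trace with exponents $k'>k$, the ratio $\lambda'_\nu/\lambda_\nu$ decreases in $\nu$. The differences $\lambda'_\nu-\lambda_\nu$ are thus first non-negative and then non-positive. As they sum to zero, their partial sums are non-negative, so $\lambda'$ majorizes $\lambda$.

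The right-hand side of \eqref{eq:q} is an increasing function of $q$ that is bounded by $\bar\lambda$, and \eqref{eq:qbound} iterates this function. So $q\le q_0$, and $q\le q_j$ implies $q\le q_{j+1}$.

\subsection{The regime $N>d$}\label{app:largeN}

Let $\Phi_0$ be the function \eqref{eq:Phi} at $c=0$. It does not depend on $\Sigma$, in agreement with \cite{tumminello}. Its maximum is $\varphi(y)$, attained at $s=1-y$. From $0\le\ln(s+c/\lambda)-\ln s\le c/(s\lambda)$ we get $\Phi_0(s)-r/(2s)\le\Phi(s)\le\Phi_0(s)$. Hence
\[
\varphi(y)-\frac r{2(1-y)}\le\mathcal F_{N,c}\le\varphi(y).
\]
Together with \eqref{eq:main} and $\Delta_N/d\le1/(N(1-y))$, this gives \eqref{eq:largeN}. For $\tilde{\mathcal D}_N$, use \eqref{eq:centered2} in the same way, noting that $c'\le2c$ and $\ln\frac N{N-1}\le\frac1{N-1}$.

\section{Training and test loss}\label{app:losses}

The optimal bias is $b_t=\mu_0$. With this choice, the penalized training loss per dimension is
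\[
\frac1d\Tr\Big[\Id-2\sqrt{1-\bar\alpha_t}\,W_t+\bar\alpha_tW_t(\tilde\Sigma_0+c_t\Id)W_t^\T\Big],
\]
which is minimized by $W_t=\sqrt{1-\bar\alpha_t}\,G_t/\bar\alpha_t$. The test loss is the same expression with $\Sigma+\delta\delta^\T+\sigma_t^2\Id$ in place of $\tilde\Sigma_0+c_t\Id$. This gives \eqref{eq:losses}. It remains to prove \eqref{eq:traces}.

\subsection{Differentiating the log-determinant}

As in \cite{mei,mg}, we obtain the traces as derivatives of a log-determinant. We use the standard convexity argument known as Griffiths's lemma, in the following form. Suppose that $|f-g|\le\varepsilon$ and $|f''|\le A$ on $[-h,h]$, and that the graph of $g$ lies on one side of the line $g(0)+\beta x$. Then
\begin{equation}
|f'(0)-\beta|\le\frac{2\varepsilon}h+\frac{Ah}2 .
\label{eq:griffiths}
\end{equation}
Indeed, after changing signs we may assume that $g$ lies below the line, and then
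\[
f(0)\pm hf'(0)-\tfrac12Ah^2\le f(\pm h)\le f(0)\pm h\beta+2\varepsilon .
\]

We work in the eigenbasis of $\Sigma$. Let $B$ be diagonal with entries in $[0,1]$, let $s=s(c)$ be the zero of \eqref{eq:stationary}, and put
\[
G=(\Sigma_0+c\,\Id)^{-1},\qquad \bar G=(s\Sigma+c\,\Id)^{-1}=\frac\kappa c\,(\Sigma+\kappa\,\Id)^{-1},\qquad \eta=\frac{\Delta_N}d .
\]
Since $\eta\to0$, we may assume $\eta\le1/16$.

\paragraph{First derivative.}
Let $f(x)$ and $g(x)$ be the two terms of \eqref{eq:logdet} for $C=c\,\Id+xB$, divided by $d$. For $|x|\le c/2$ we have $|f-g|\le\eta$ and $|f''|\le4/c^2$. Freezing $s$ at $s(c)$ and using concavity of the logarithm gives $g(x)\le g(0)+\frac xd\Tr B\bar G$. So \eqref{eq:griffiths} with $h=c\,\eta^{1/2}$ yields
\begin{equation}
\frac1d\big|\Tr B(\E G-\bar G)\big|\le\frac4c\,\eta^{1/2}.
\label{eq:first}
\end{equation}

\paragraph{Second derivative.}
By the implicit function theorem, $s(c)$ is smooth. It is also concave. Indeed, by \eqref{eq:stationary}, the region $0<v\le s(c)$ consists of the pairs $c,v>0$ with
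\[
N(v^2-v)+\sum_\nu\frac{v^2\lambda_\nu}{c+v\lambda_\nu}\le0,
\]
and the left-hand side is jointly convex in $(c,v)$. Hence $\Tr B\bar G$ is convex in $c$, with derivative $-\Tr BH$, where $H=(\Id+s'\Sigma)\bar G^2$.

Now apply \eqref{eq:griffiths} to $\frac1d\E\Tr BG$ and $\frac1d\Tr B\bar G$, as functions of the regularization on $[c/2,3c/2]$. We may take $A=16/c^3$, and $\varepsilon=8\eta^{1/2}/c$ by \eqref{eq:first}. With $h=c\,\eta^{1/4}$ we get
\begin{equation}
\frac1d\big|\Tr B(\E G^2-H)\big|\le\frac{24}{c^2}\,\eta^{1/4}.
\label{eq:second}
\end{equation}

To find $s'$, write the vanishing of \eqref{eq:stationary} as $1/s-1=\frac1N\Tr\Sigma\bar G$ and differentiate. This gives $s'=y(M_1+s'M_2)$. Since $yM_2\le\frac1N\sum_\nu\lambda_\nu/(\lambda_\nu+\kappa)=1-s<1$, we obtain
\[
s'=\frac{yM_1}{1-yM_2}>0,\qquad \frac{c^2}d\Tr\Sigma^jH=\kappa^2(M_j+s'M_{j+1}).
\]
Taking $B=\Id$ in \eqref{eq:first} and \eqref{eq:second} proves the first two lines of \eqref{eq:traces}.

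Replacing $\Sigma_0$ by $\tilde\Sigma_0$ changes $G$ by a matrix of rank at most one and norm at most $1/c$. The left-hand sides of \eqref{eq:first} and \eqref{eq:second} then change by at most $1/(cd)$ and $2/(c^2d)$. So the conclusions hold for both centerings.

\subsection{Removing the large eigenvalues}

For the third line of \eqref{eq:traces}, we must show that $\frac1d\sum_i\lambda_i(\E G^2-H)_{ii}\to0$. Fix $\Lambda>0$. The terms with $\lambda_i\le\Lambda$ contribute $o(1)$, by \eqref{eq:second} with $B_{ii}=\lambda_i/\Lambda$ for these $i$ and $B_{ii}=0$ otherwise. There are at most $d\bar\lambda/\Lambda$ other terms. It therefore suffices to bound $\lambda_iH_{ii}$ and $\lambda_i\,\E(G^2)_{ii}$ by a constant, and then let $\Lambda\to\infty$.

Since $s$ is positive and concave on $(0,\infty)$, we have $s'\le s/c$. Using also $q\le\bar\lambda$,
\[
0\le\lambda_iH_{ii}\le\frac{\lambda_i}{c\,(c+s\lambda_i)}\le\frac1{cs}\le\frac1c\Big(1+\frac{y\bar\lambda}c\Big).
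\]

For the random term, $(cG)^{-1}-\Id$ is distributed as the Gram matrix of the vectors $\sqrt{a_j}\,z_j$. Here $a_j=\lambda_j/(Nc)$, and the $z_j$ are independent standard Gaussian vectors in $\mathbb R^n$, with $n=N$ or $n=N-1$ according to the centering. Let $K=\Id_n+\sum_{j\ne i}a_jz_jz_j^\T$. Cramer's rule and the identity $\det(\Id+YY^\T)=\det(\Id+Y^\T Y)$ give $cG_{ii}=\det K/\det(K+a_iz_iz_i^\T)$. Hence, by the Cauchy--Schwarz inequality,
\[
\lambda_iG_{ii}=\frac{Na_i}{1+a_iz_i^\T K^{-1}z_i}\le\frac N{z_i^\T K^{-1}z_i}\le N\,\frac{z_i^\T Kz_i}{|z_i|^4}.
\]
The matrix $K$ is independent of $z_i$ and satisfies $\E K\preceq(1+y\bar\lambda/c)\,\Id_n$. Moreover, $\E|z_i|^{-2}=1/(n-2)$ for $n\ge3$, and $G^2\preceq G/c$. We conclude that
\[
0\le\lambda_i\,\E(G^2)_{ii}\le\frac N{n-2}\cdot\frac1c\Big(1+\frac{y\bar\lambda}c\Big).
\]
Both upper bounds stay bounded in the limit considered, which completes the proof of \eqref{eq:traces}.\qed

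\end{document}
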